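\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\soft}{\mathrm{shrink}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\zin}{z^{\mathrm{in}}}
\newcommand{\zout}{z^{\mathrm{out}}}

\title{Voted Online Classification Using the Fewest Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voted classifier contains every feature that any of its online predictors
has used. We determine how small this set can be for a given mistake bound.
Suppose that examples in the Euclidean unit ball have a separator with
$\ell_1$ norm at most $B$ and unknown squared $\ell_2$ norm $D$. Up to
lower-order terms, a deterministic learner can guarantee $CD$ mistakes with
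$\kappa B^2\ln D$ features if $C>\kappa(e^{1/\kappa}-1)$, and it cannot if
$C<\kappa(e^{1/\kappa}-1)$. For a superlinear mistake bound $f(D)$, the factor
$\kappa\ln D$ is replaced by the number of iterations of $f$ needed to reach
$D$. For inseparable data, we show that the voted RDA method with $\ell_1$
parameter $\lambda$ uses at most $\lambda^{-2}(1+\frac12\ln M)$ features while
making $M$ mistakes, and that no deterministic learner with the same mistake
bound can improve the constant $\frac12$.
\end{abstract}

\section{Introduction}

Classifiers for text and web data are often trained on millions of candidate
features, and each feature that the final model retains has to be stored and
computed at test time. When the model is a vote or an average of online
predictors, a feature is retained as soon as a single predictor uses it.
Sparsity of the individual predictors therefore does not settle the size of
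the model.

Sparse online predictors can be obtained by truncated gradient \cite{LLZ},
forward-backward splitting \cite{DS}, or regularized dual averaging (RDA)
\cite{Xiao}. Xu, Gao, Xiao and Regan \cite{XGXR} combined RDA with the voted
perceptron \cite{FS}. They proved that the resulting voted RDA (vRDA) method
has a mistake bound of perceptron type, and they measured the number of nonzero
weights in its averaged predictor. They gave no bound on this number. It is
natural to ask how large it can be, and whether another method could offer the
same mistake bound with a smaller model.

Earlier theory treats related quantities. Shalev-Shwartz, Srebro and Zhang
\cite{SSZ} showed that, for bounded features and fixed accuracy, on the order
of $B^2$ features are necessary and sufficient for one predictor to compete
with a vector of $\ell_1$ norm $B$. Wang et al.\ \cite{WZHJ} and Foster, Kale
and Karloff \cite{FKK} limit the number of features in each round, and let the
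features change between rounds. Lee and Wright \cite{LW} proved that RDA
eventually identifies the optimal support, and Steinhardt, Wager and Liang
\cite{SWL} control the union of the supports in streaming regression. Both of
these results need statistical assumptions. We know of no earlier worst-case
trade-off between mistakes and the total number of features.

In this paper, we find this trade-off with its leading constants. Let the
examples have norm at most one, and let $u$ separate them with
$\|u\|_1\le B$ and $\|u\|_2^2\le D$. Our main result
(Theorem~\ref{thm:linear}) is that the boundary between possible and impossible
guarantees of the form ``$CD$ mistakes and $\kappa B^2\ln D$ features'' is the
curve
\[
C=\kappa\,(e^{1/\kappa}-1).
\]
The lower bound applies to every deterministic learner, whatever its prediction
and update rules. The upper bound needs a new method, since vRDA does not reach
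the curve. Allowing more mistakes helps only slowly
(Theorem~\ref{thm:iterate}). A superlinear polynomial mistake bound requires
order $B^2\ln\ln D$ features, an exponential one requires order $B^2\ln^* D$,
and no mistake bound that depends only on $D$ is compatible with $O(B^2)$
features. On inseparable data, in contrast, vRDA itself is asymptotically
optimal among all learners that share its mistake bound
(Theorem~\ref{thm:insep}).

Our method draws on several known ideas. Admitting a feature only after a
counter crosses a threshold is a heuristic of Goldberg and Elhadad \cite{GE}
and of McMahan et al.\ \cite{McM}. We run several step-size schedules in
parallel, as in \cite{EK}, combine them by Blackwell's rule \cite{Bla}, and
analyze each through a dual objective, as in \cite{SS}. The lower bounds
contain the usual orthogonal examples that show Novikoff's bound \cite{Nov} to
be tight. The new ingredients are the prices at which the counters are charged
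and the adversary that matches them.

\section{Counting features in online classification}
\label{sec:setting}

There are countably many features. An example is a pair $(x,y)$, where $x$ is a
finitely supported vector with $\|x\|_2\le1$ and $y\in\{+1,-1\}$. (For examples
of norm at most $R$, replace $B$, $D$ and $\lambda$ below by $RB$, $R^2D$ and
$\lambda/R$.) We write $x^{(p)}$ for the value of feature $p$, and $x_S$ for
the vector that agrees with $x$ on $S$ and vanishes elsewhere.

All learners are deterministic. Before each example, a learner holds a
predictor, which is an arbitrary $\pm1$-valued function of a finite set of
features. We say that it \emph{uses} these features. A linear predictor
$\sign(w^Tx)$ uses the support of $w$, with any fixed convention for
$\sign(0)$. After predicting, the learner sees the whole example. We denote by
$M$ the number of mistakes, and by $F$ the number of features used by at least
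one predictor of the run. If the $k$-th mistake is made on $(x,y)$, we put
$z_k=yx$.

A sequence is \emph{$(B,D)$-separable} if some $u$ with $\|u\|_1\le B$ and
$\|u\|_2^2\le D$ satisfies $y\,u^Tx\ge1$ on all its examples. Thus $D$ is the
quantity $(R/\gamma)^2$ of \cite{FS,XGXR}. We call a pair of functions $(f,g)$
\emph{achievable} if there is a constant $K$ with the following property: for
every $B>0$, some learner satisfies
\[
M\le f(D)+K,\qquad F\le B^2\bigl(g(D)+K\bigr)
\]
for all $D\ge1$ and all $(B,D)$-separable sequences. The learner may know $B$,
which plays the role of the regularization parameter, but it does not know the
margin.

With hinge loss and $\ell_1$-regularization, the vRDA predictor after $k$
mistakes is a positive multiple of
\[
w_{k+1}=\soft(s_k,k\lambda),\qquad s_k=z_1+\cdots+z_k,
\]
where $\soft$ is coordinate-wise soft thresholding. Since $\|s_k\|_2\le k$,
each predictor uses fewer than $\lambda^{-2}$ features. The norm of $w_{k+1}$
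is the distance from $s_k$ to the cube $\{v:\|v\|_\infty\le k\lambda\}$. This
cube contains $s_{k-1}-w_k$, and $w_k^Tz_k\le0$, so
$\|w_{k+1}\|_2^2\le\|w_k+z_k\|_2^2\le\|w_k\|_2^2+1$.
Let $L(u)=\sum_{k\le M}\max\{0,1-u^Tz_k\}$. Since $M-L(u)\le u^Ts_M$, every $u$
satisfies
\begin{equation}\label{eqn:vrda}
M\le L(u)+\lambda M\|u\|_1+\|u\|_2\sqrt M .
\end{equation}
Apart from a factor $\sqrt2$ in the last term, this is the basic inequality of
\cite{XGXR}, with their relative strength of regularization $\Delta(u)$
replaced by its upper bound $\|u\|_1$.

\section{The priced admission method}
\label{sec:method}

The method maintains a growing set $S$ of admitted features, and a counter
$q_p$ for each feature. Initially $S$ is empty and all counters are zero. After
a mistake, Algorithm~\ref{alg:admit} charges the features outside $S$ by means
of the Huber function
\[
\chi(v)=\max_{|\sigma|\le1}\,(2\sigma v-\sigma^2),
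\qquad 0\le\chi(v)\le\min\{v^2,\,2|v|\}.
\]

\begin{algorithm}[ht]
\caption{Admission of features}
\label{alg:admit}
\begin{algorithmic}
\STATE \textbf{input:} a vector $z$, a nondecreasing price
$\omega:[0,1]\to(0,\infty)$
\WHILE{some $p\notin S$ has $q_p+\omega(\|z_S\|_2^2)\,\chi(Bz^{(p)})>1$}
\STATE add the first such $p$ to $S$
\ENDWHILE
\STATE $a\gets\|z_S\|_2^2$
\STATE $q_p\gets q_p+\omega(a)\,\chi(Bz^{(p)})$ for all $p\notin S$
\STATE \textbf{output:} $a$, \ $\zin=z_S$, \ $\zout=z-z_S$
\end{algorithmic}
\end{algorithm}

Consider calls with vectors $z_1,\ldots,z_M$. Let $a_k$ be the value of $a$ in
the $k$-th call, and $\omega_k$ the price at $a_k$. No counter ever exceeds one,
and
\[
\sum_pq_p\le B^2\sum_k\omega_k\|\zout_k\|_2^2\le B^2\sum_k\omega_k(1-a_k).
\]
The price cannot fall during the loop. Hence a feature admitted in call $k$
satisfies $1<q_p+2B\omega_k|z_k^{(p)}|$, where $q_p$ is its final counter. If
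$n_k$ features are admitted in that call, their values $|z_k^{(p)}|$ sum to at
most $\sqrt{n_k}$. Summing over $S$ and using the Cauchy--Schwarz inequality,
\[
|S|\le B^2\sum_k\omega_k(1-a_k)+2B\Bigl(\sum_k\omega_k^2\Bigr)^{1/2}\sqrt{|S|}.
\]
Next, let $0\le\alpha_k\le\omega_k$. Taking $\sigma=\pm\alpha_k/\omega_k$ in the
definition of $\chi$ gives, for every feature $p$,
\[
2B\sum_k\alpha_k\bigl|(\zout_k)^{(p)}\bigr|
\le q_p+\sum_k\frac{\alpha_k^2}{\omega_k}.
\]
We solve the inequality for $|S|$, and we sum the last inequality over $p$ with
weights $|u^{(p)}|/B$. This proves the following lemma.

\begin{lemma}\label{lem:admit}
The admitted set satisfies
\begin{equation}\label{eqn:size}
|S|\le B^2\left(\Bigl(\sum_k\omega_k(1-a_k)\Bigr)^{1/2}
+2\Bigl(\sum_k\omega_k^2\Bigr)^{1/2}\right)^2 .
\end{equation}
If $\|u\|_1\le B$ and $0\le\alpha_k\le\omega_k$ for all $k$, then
\begin{equation}\label{eqn:out}
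2\sum_k\alpha_k\,u^T\zout_k\le1+\sum_k\frac{\alpha_k^2}{\omega_k}.
\end{equation}
\end{lemma}

High prices admit many features, while low prices let the separator draw its
margin from features that the learner ignores. To balance the two, fix
$\kappa>0$ and put
\begin{equation}\label{eqn:const}
\rho=e^{1/\kappa}-1,\qquad \Gamma=\Gamma(\kappa)=\kappa\rho,\qquad
A=\frac{\Gamma}{1+\rho}.
\end{equation}
The function $\Gamma(\kappa)$ decreases continuously from $\infty$ to $1$. We
have $0<A<1<\Gamma$ and $\Gamma-A=\rho A$. For $t,a\in[0,1]$, define
\[
\eta(t)=\frac1{A(1+\rho t)},\qquad
h(t,a)=2\eta(t)-\eta(t)^2\bigl(t(\Gamma-a)+a\bigr)-\frac1\Gamma .
\]
Then $\eta(t)\le1/A$, $\;t\eta(t)\le\eta(1)=1/\Gamma$, and $h(1,a)=0$.

Algorithm~\ref{alg:main} runs perceptrons $v_0,v_1,\ldots$ on the admitted
features and predicts by a weighted vote. There, $\clip$ denotes projection
onto $[-1,1]$. One perceptron, the \emph{leader} $J$, sets the price. The others
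accumulate credit $H_i$, and take over when their credit is large enough to
certify the mistake bound at a lower price. All $v_i$ are supported on $S$, so
$F\le|S|$.

\begin{algorithm}[ht]
\caption{The priced admission method}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} $B$, $\kappa$ and a grid width $\theta>0$; let
$\beta_i=e^{-i\theta}$
\STATE \textbf{initialize:} $J\gets0$, and $v_i\gets0$, $r_i\gets0$,
$H_i\gets0$ for all $i\ge0$
\FOR{each example $(x,y)$}
\STATE $t_i\gets\beta_i/\beta_J$ for all $i\ge J$
\STATE $\hat y\gets\sign\bigl(\sum_{i\ge J}(i+1)^{-2}\,r_i\,\eta(t_i)\,
\clip(v_i^Tx)\bigr)$
\IF{$\hat y\ne y$}
\STATE call Algorithm~\ref{alg:admit} with $z=yx$ and
$\omega(a)=\beta_J/(\Gamma-a)$
\FORALL{$i\ge J$}
\STATE $r_i\gets r_i+\eta(t_i)\,\clip(v_i^Tz)$
\STATE \textbf{if} $v_i^Tz<1$ \textbf{then} $v_i\gets v_i+\eta(t_i)\,\zin$
\STATE $H_i\gets H_i+\beta_i\,h(t_i,a)$
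\ENDFOR
\STATE $J\gets\max\bigl(\{0\}\cup\{i:H_i\ge1\}\bigr)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bound on the mistakes of the method}
\label{sec:mistakes}

From now on, constants in $O(\cdot)$ may depend on fixed parameters such as
$\kappa$ and $\theta$, but never on $B$, $D$, $\lambda$ or $M$. We assume
$M\ge1$.

Let $h_0=\max|h|$. Since $h(1,a)=0$, the credit of the leader does not change,
so $J$ never decreases. A credit $H_i$ changes only when $i>J$, and then it is
below one before the change. After $M$ mistakes we therefore have
\begin{equation}\label{eqn:credit}
H_i\le\min\{1+h_0\beta_i,\;h_0M\beta_i\},\qquad J=O(\ln 2M).
\end{equation}
Because $\clip$ is odd, a mistake implies
$\sum_{i\ge J}(i+1)^{-2}r_i\,\eta(t_i)\,\clip(v_i^Tz)\le0$. Hence each mistake
increases $\sum_i(i+1)^{-2}r_i^2$ by at most $2/A^2$, and
\begin{equation}\label{eqn:master}
|r_i|\le(i+1)\sqrt{2M}/A\qquad\mbox{for all } i.
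\end{equation}

Now let the sequence be $(B,D)$-separable with separator $u$, and let $i$ be the
leader after $M$ mistakes. Let $J_k\le i$ be the leader when the $k$-th mistake
is made. For the rest of this section, write
\[
t_k=\beta_i/\beta_{J_k},\qquad \eta_k=\eta(t_k),\qquad \xi_k=v_i^Tz_k,
\]
where $\xi_k$ is evaluated before the update. Let $P=\{k:\xi_k<1\}$. As $v_i$ is
supported on $S$, we also have $\xi_k=v_i^T\zin_k$. Its final value thus
satisfies
\[
v_i=\sum_{k\in P}\eta_k\zin_k,\qquad
\|v_i\|_2^2=\sum_{k\in P}\bigl(2\eta_k\xi_k+\eta_k^2a_k\bigr).
\]
We apply (\ref{eqn:out}) with $\alpha_k=\beta_i\eta_k$ for $k\in P$, and
$\alpha_k=0$ otherwise. This is allowed because
$\beta_i\eta_k\le\beta_{J_k}/\Gamma\le\omega_k$. Using $u^Tz_k\ge1$ and
$\beta_i/\omega_k=t_k(\Gamma-a_k)$, we get
\[
2u^Tv_i\ge\sum_{k\in P}\bigl(2\eta_k-\eta_k^2\,t_k(\Gamma-a_k)\bigr)
-\frac1{\beta_i}.
\]
Since $D\ge\|u\|_2^2\ge2u^Tv_i-\|v_i\|_2^2$, it follows that
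\[
D+\frac1{\beta_i}\ge\sum_{k\in P}
\Bigl(2\eta_k(1-\xi_k)-\eta_k^2\bigl(t_k(\Gamma-a_k)+a_k\bigr)\Bigr).
\]
Replacing $\xi_k$ by $\clip(\xi_k)$ does not increase any term with $k\in P$.
For $k\notin P$ we have $\clip(\xi_k)=1$, so the corresponding term is
nonpositive and may be included. Therefore
\[
D+\frac1{\beta_i}\ge\sum_{k=1}^M
\Bigl(h(t_k,a_k)+\frac1\Gamma-2\eta_k\clip(\xi_k)\Bigr)
=\frac{H_i}{\beta_i}+\frac M\Gamma-2r_i .
\]
Either $H_i\ge1$, or else $i=0$, $H_i=0$ and $\beta_i=1$. In both cases
$M\le\Gamma(D+1+2r_i)$. With (\ref{eqn:credit}) and (\ref{eqn:master}), this
gives
\begin{equation}\label{eqn:mistakes}
M\le\Gamma D+O\bigl(\sqrt M\,\ln 2M\bigr).
\end{equation}

The infinite family of perceptrons is only a convenience. Since
$\|u\|_2\le B$, inequality (\ref{eqn:mistakes}) shows that some number
$M_0=O(1+B^2)$ of mistakes is never reached. Only the first $O(\ln(2+B))$
perceptrons can lead within $M_0$ mistakes, and the argument is unchanged if the
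others are left out of the vote.

\section{Bounds on the number of features}
\label{sec:features}

Call a feature \emph{unused} if neither the current predictor nor an earlier one
uses it. An adversary can force a mistake with any vector $z$ in the unit ball
that is finitely supported on unused features. If $\hat y$ is the prediction on
the zero vector, it presents $(x,y)=(-\hat yz,-\hat y)$.

Two of our lower bounds share the following construction. Fix $M$, a number
$\theta\in(0,1)$, a height $b>0$, a number $\mu\in[0,1)$, and a nondecreasing
profile $\phi:[0,1]\to[0,1]$ with finite $I=\int_0^1\phi(t)^2\,dt/t$. For each
$j\ge1$ whose \emph{deadline} $\tau_j=e^{j\theta}$ is at most $M$, reserve a
separate block of
\[
n=\left\lfloor\frac{\theta(1-\mu)}{(\theta+I)\,b^2}\right\rfloor
\]
features. We take $b$ small enough that the rounding loses at most a factor
$1-\theta$. For $k=1,\ldots,M$, the adversary forces a mistake with the vector
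$z_k$ that has
\begin{itemize}
\item the value $b\,\phi(k/\tau_j)$ on every unused feature of block $j$, for
each block with $\tau_j\ge k$;
\item the value $\sqrt\mu$ on one unused \emph{private} feature, which lies in
no block and occurs in no other example;
\item the value zero elsewhere.
\end{itemize}
We write $e_k$ for the unit vector of the $k$-th private feature. The numbers
$k/\tau_j\le1$ form a geometric progression. Each of them, except the largest,
satisfies $\phi(t)^2\le\theta^{-1}\int_t^{te^\theta}\phi(s)^2\,ds/s$ with
$te^\theta\le1$. Hence $\|z_k\|_2^2\le\mu+nb^2(1+I/\theta)\le1$, as required.

Let $U$ be the set of features of block $j$ that are unused when mistake number
$\lfloor\tau_j\rfloor$ is made. We call the block \emph{neglected} if
$|U|\ge\theta n$. In that case $u_j=\mathbf 1_U/(b|U|)$ satisfies
\begin{equation}\label{eqn:neglect}
u_j^Tz_k=\phi(k/\tau_j)\ \ (k\le\tau_j),\qquad \|u_j\|_1=\frac1b,\qquad
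\|u_j\|_2^2\le\frac1{\theta nb^2}=O(1).
\end{equation}
We will use the learner's mistake bound to show that every neglected block has
$\tau_j=O(1)$. There are $\lfloor\theta^{-1}\ln M\rfloor$ blocks, and each one
that is not neglected contains at least $(1-\theta)n$ used features. It will
follow that
\begin{equation}\label{eqn:lower}
F\ge\frac1{b^2}\left(\frac{(1-\theta)^2(1-\mu)}{\theta+I}\,\ln M-O(1)\right).
\end{equation}

\subsection{The separable case with a linear mistake bound}

We keep the constants of (\ref{eqn:const}). Both directions rely on the
integrals
\begin{equation}\label{eqn:integrals}
\int_0^1\!\frac{dt}{1+\rho t}=\frac1\Gamma,\quad
\int_0^1\!\frac{dt}{(1+\rho t)^2}=\frac A\Gamma,\quad
\int_0^1\!\frac{\rho^2t\,dt}{(1+\rho t)^2}=\frac{1-A}\kappa .
\end{equation}

\emph{The lower bound.}
Let $C<\Gamma$, and suppose that a learner makes at most $CD+K$ mistakes on
$(B,D)$-separable sequences, for all $D\ge1$. Run the adversary with
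\[
\phi(t)=\frac{\rho t}{1+\rho t},\qquad \mu=A,\qquad b=\frac{1+\theta}B,
\]
so that $I=(1-A)/\kappa$. Let $B$ be at least a sufficiently large constant
times $M$. Then $b$ is small enough, and $1/b+M/\sqrt A\le B$.

If block $j$ is neglected, consider
\[
u=u_j+\frac1{\sqrt A}\sum_{k\le\tau_j}\bigl(1-\phi(k/\tau_j)\bigr)e_k .
\]
By (\ref{eqn:neglect}), we have $u^Tz_k=1$ for all $k\le\tau_j$, and
$\|u\|_1\le B$. Comparing a decreasing sum with its integral,
\[
\|u\|_2^2=\|u_j\|_2^2+\frac1A\sum_{k\le\tau_j}\frac1{(1+\rho k/\tau_j)^2}
\le O(1)+\frac{\tau_j}\Gamma .
\]
The mistake bound, applied to the first $\lfloor\tau_j\rfloor$ examples, now
gives $\tau_j\le(C/\Gamma)\tau_j+O(1)$. Thus $\tau_j=O(1)$, and
(\ref{eqn:lower}) holds. Since $(1-\mu)/I=\kappa$, for every $\epsilon>0$ a
small enough $\theta$ yields
\begin{equation}\label{eqn:seplower}
F\ge B^2\bigl((\kappa-\epsilon)\ln M-O(1)\bigr).
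\end{equation}
The whole sequence is $(B,M/A)$-separable, with separator
$A^{-1/2}\sum_{k\le M}e_k$.

\medskip
\emph{The upper bound.}
We count the features admitted by Algorithm~\ref{alg:main}. Since
$t(\Gamma-A)+A=1/\eta(t)$, we can write
\[
h(t,a)=\eta(t)-\frac1\Gamma-(a-A)(1-t)\,\eta(t)^2 .
\]
Let $G(a)=\int_0^1h(t,a)\,dt$. From (\ref{eqn:integrals}) and
$\Gamma-A=\rho A$,
\[
\kappa\,G(a)=\frac{1-A}{\Gamma-A}-(a-A)\,\frac{\Gamma-1}{(\Gamma-A)^2}.
\]
The right-hand side is the tangent at $a=A$ to the concave function
$(1-a)/(\Gamma-a)$. It is also decreasing in $a$. So for all $a\in[0,1]$,
\begin{equation}\label{eqn:tangent}
\kappa\,G(a)\ge\frac{1-a}{\Gamma-a},\qquad
\kappa\,G(a)\ge\kappa\,G(1)=\Bigl(\frac{1-A}{\Gamma-A}\Bigr)^2>0 .
\end{equation}

The $k$-th mistake increases $\theta\sum_iH_i$ by $\beta_{J_k}$ times
$\theta\sum_{l\ge0}e^{-l\theta}h(e^{-l\theta},a_k)$. As $\theta\to0$, this
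Riemann sum tends to $G(a_k)$. The convergence is uniform in $a_k$, since $h$ is
affine in its second argument. Given $\epsilon>0$, the second inequality in
(\ref{eqn:tangent}) therefore lets us fix $\theta$ so that the Riemann sum is
always at least $G(a_k)/(1+\epsilon)$.

On the other hand, $\theta\sum_iH_i\le\ln M+O(1)$. To see this, use the first
bound on $H_i$ in (\ref{eqn:credit}) for $i\le\theta^{-1}\ln M$, and the second
for larger $i$. Consequently
\[
\sum_{k=1}^M\beta_{J_k}G(a_k)\le(1+\epsilon)\ln M+O(1).
\]
Recall that $\omega_k=\beta_{J_k}/(\Gamma-a_k)$. The first inequality in
(\ref{eqn:tangent}) gives
\[
\sum_{k=1}^M\omega_k(1-a_k)\le(1+\epsilon)\,\kappa\ln M+O(1).
\]
The second, applied to the first $k$ mistakes, gives
$k\beta_{J_k}\le\sum_{l\le k}\beta_{J_l}=O(\ln2k)$. Since
$\omega_k\le\beta_{J_k}/(\Gamma-1)$, we obtain $\sum_k\omega_k^2=O(1)$. By
(\ref{eqn:size}),
\begin{equation}\label{eqn:sepupper}
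F\le B^2\bigl((1+2\epsilon)\,\kappa\ln M+O(1)\bigr).
\end{equation}

\medskip
Now consider a proposed pair $(CD,\kappa_0\ln D)$.
\begin{itemize}
\item If $C>\Gamma(\kappa_0)$, choose $\kappa<\kappa_0$ with
$\Gamma(\kappa)<C$. Then (\ref{eqn:mistakes}) implies $M\le CD+O(1)$. For small
$\epsilon$, (\ref{eqn:sepupper}) then implies $F\le B^2(\kappa_0\ln D+O(1))$.
\item If $C<\Gamma(\kappa_0)$, choose $\kappa>\kappa_0$ with
$\Gamma(\kappa)>C$. For small $\epsilon$ and large $M$, (\ref{eqn:seplower})
contradicts the proposed feature bound at $D=M/A$.
\end{itemize}
We have proved our main result.

\begin{theorem}\label{thm:linear}
Let $C,\kappa>0$. The pair $(CD,\;\kappa\ln D)$ is achievable if
$C>\kappa(e^{1/\kappa}-1)$, and it is not achievable if
$C<\kappa(e^{1/\kappa}-1)$.
\end{theorem}

\subsection{The separable case with a superlinear mistake bound}

Suppose that $f(D)/D$ is nondecreasing, unbounded and at least $2$ on
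$[1,\infty)$. Write $f^{(j)}$ for the $j$-fold iterate of $f$, and let
$f^*(D)$ be the least $j\ge0$ with $f^{(j)}(1)\ge D$.

Constant factors have little effect on this count. Given $c>0$, let $g$ and
$\tilde g=\Lambda g$ be the smaller and the larger of the functions $f$ and
$cf$. We have $g(sD)\ge s\,g(D)$ for $s\ge1$. For large $D$, induction on $l$
then gives $\tilde g^{(l)}(D)\le g^{(l)}(\Lambda^lD)$. For fixed $l$ and large
$D$ we also have $\Lambda^lD\le g(D)$, so
\[
g^{(l)}(D)\le\tilde g^{(l)}(D)\le g^{(l+1)}(D).
\]
The two iteration counts thus agree up to a factor $1+1/l$ and an additive
constant, which also absorbs the choice of starting point. As $l$ is arbitrary,
we obtain the following.

\begin{lemma}\label{lem:iterate}
If $D_{j+1}=c\,f(D_j)$ for all $j\ge0$, where $c>0$, $D_0\ge1$ and
$D_1\ge2D_0$, then $f^*(D_j)/j\to1$.
\end{lemma}

Fix $\theta\in(0,1/4]$. In both arguments below, $D_0$ is a sufficiently large
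constant.

\medskip
\emph{The lower bound.}
Suppose that a learner makes at most $f(D)+K$ mistakes on $(B,D)$-separable
sequences. Put
\[
D_{j+1}=3f(D_j)/\theta,\qquad T_j=\lfloor2f(D_j)\rfloor,\qquad T_{-1}=0 .
\]
Fix a number $N$ of stages, let $B$ be large in terms of $N$, and put
$b=(1+\theta)/B$. Stage $j\in\{0,\ldots,N-1\}$ has its own block of
$n=\lfloor(1-\theta)/b^2\rfloor\ge(1-2\theta)/b^2$ features. For
$T_{j-1}<k\le T_j$, the adversary forces a mistake with the vector that equals
$b$ on the unused features of this block and $\sqrt\theta$ on a new private
feature.

Suppose that a set $U$ of at least $\theta n$ features of the block is unused at
the last mistake of the stage. Then the first $T_j$ examples are separated by
\[
u=\frac{\mathbf 1_U}{b|U|}+\frac1{\sqrt\theta}\sum_{k\le T_{j-1}}e_k,
\qquad \|u\|_1\le B,\qquad \|u\|_2^2\le\frac{2+T_{j-1}}\theta\le D_j .
\]
This is impossible, because $T_j>f(D_j)+K$. Hence
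\[
F\ge N(1-\theta)n\ge\frac{(1-\theta)(1-2\theta)}{(1+\theta)^2}\,B^2N .
\]
The private features alone make the whole sequence $(B,D_N)$-separable, and
$N/f^*(D_N)\to1$ by Lemma~\ref{lem:iterate}.

\medskip
\emph{The upper bound.}
The learner works in phases. A phase of length $T$ starts with $S$ empty, all
counters zero, and $v=0$. It predicts $\sign(v^Tx)$. On a mistake, it calls
Algorithm~\ref{alg:admit} with the constant price $(1+\theta)/T$ and adds
$\zin$ to $v$. The phase ends after $T$ mistakes. By (\ref{eqn:size}), it uses
at most $(1+2\theta)B^2$ features when $T$ is large.

If the phase is completed on a $(B,D)$-separable sequence, then
$\|v\|_2^2\le T$. Inequality (\ref{eqn:out}) with $\alpha_k=1/T$ gives
\[
T\le u^Tv+\sum_ku^T\zout_k
\le\sqrt{DT}+\frac T2\Bigl(1+\frac1{1+\theta}\Bigr),
\]
and hence $D\ge\theta^2T/16$.

This time put $D_{j+1}=\theta^2f(D_j)/48$, and give phase $j\ge0$ the length
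$T_j=\lfloor f(D_j)/2\rfloor\ge f(D_j)/3$. Phase $0$ makes $O(1)$ mistakes. If
phase $j\ge1$ is reached, then $D\ge D_j$. The numbers $f(D_j)$ at least double
at each step, so up to the end of that phase
\[
M\le T_0+\cdots+T_j\le f(D_j)\le f(D).
\]
By Lemma~\ref{lem:iterate}, at most $(1+\theta)f^*(D)+O(1)$ phases are started.
Since $\theta$ can be arbitrarily small, the two bounds match.

\begin{theorem}\label{thm:iterate}
Let $f(D)/D$ be nondecreasing, unbounded and at least $2$ on $[1,\infty)$. The
pair $(f,\;\kappa f^*)$ is achievable if $\kappa>1$, and it is not achievable
if $\kappa<1$.
\end{theorem}

For $f(D)=2D^p$ with $p>1$, we have $f^*(D)\sim(\ln\ln D)/\ln p$. For
$f(D)=e^D$, the function $f^*$ is the iterated logarithm. After rounding $D$ up
to an integer, any finite mistake bound is dominated by a function to which the
theorem applies. So no pair $(f,g)$ with bounded $g$ is achievable. If $D$ is
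known in advance, however, a single phase suffices. The unbounded factor is the
cost of not knowing the margin.

\subsection{The inseparable case}

\emph{The upper bound.}
If vRDA uses feature $p$, then $|s_k^{(p)}|>k\lambda$ for some $k\le M$. Since
$\sum_{l\le k}(2l-1)=k^2$, the Cauchy--Schwarz inequality gives
\[
\lambda^2<\frac{(s_k^{(p)})^2}{k^2}\le\sum_{l=1}^M\frac{(z_l^{(p)})^2}{2l-1}.
\]
Summing over the used features, we get
$\lambda^2F\le\sum_{l\le M}1/(2l-1)\le1+\frac12\ln M$.

\medskip
\emph{The lower bound.}
Fix a function $E(a,M)$ that is nondecreasing in $a$ and is $o(M)$ for each
$a$. Consider any learner that satisfies, on all sequences,
\begin{equation}\label{eqn:weak}
M\le L(u)+\lambda M\|u\|_1+E(\|u\|_2,M)
\qquad\mbox{whenever } \lambda\|u\|_1\le\tfrac12 .
\end{equation}
This requirement follows from (\ref{eqn:vrda}). With $E(a,M)=4a\sqrt M$, it
also follows from the bound in Theorem~1 of \cite{XGXR}, which for
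$\Delta(u)\le\|u\|_1$ implies
\[
\sqrt M\le\sqrt{\frac{L(u)}{1-\lambda\|u\|_1}}
+\frac{\sqrt2\,\|u\|_2}{1-\lambda\|u\|_1}.
\]

Run the adversary from the beginning of this section with $\phi(t)=t$, $\mu=0$
and $b=2(1+\theta)\lambda$, so that $I=1/2$. Suppose that block $j$ is
neglected, and let $T=\lfloor\tau_j\rfloor$. On the first $T$ examples,
(\ref{eqn:neglect}) gives
\[
T-L(u_j)=\sum_{k=1}^T\frac k{\tau_j}\ge\frac T2,\qquad
\lambda\|u_j\|_1=\frac1{2(1+\theta)} .
\]
By (\ref{eqn:weak}), $\theta T/(2+2\theta)\le E(O(1),T)$, which forces
$T=O(1)$. So (\ref{eqn:lower}) holds, and its coefficient of $\ln M$ tends to
$1/(2\lambda^2)$ as $\theta\to0$.

\begin{theorem}\label{thm:insep}
On every sequence on which it makes $M\ge1$ mistakes, vRDA satisfies
\[
F\le\lambda^{-2}\bigl(1+\tfrac12\ln M\bigr).
\]
Conversely, for every $E$ as above and every $\epsilon>0$, there are
$\lambda_0,K>0$ with the following property. If $0<\lambda\le\lambda_0$ and a
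learner satisfies (\ref{eqn:weak}), then for every $M\ge1$ there is a sequence
on which it makes $M$ mistakes and
\[
F\ge\lambda^{-2}\bigl((\tfrac12-\epsilon)\ln M-K\bigr).
\]
\end{theorem}

All vectors $z_k$ in this construction are nonnegative. The weights of vRDA
therefore cannot cancel, and the lower bound also applies to the number of
nonzero weights in its averaged predictor.

The upper bound distinguishes RDA from the update
$w\gets\soft(w+\eta_kz_k,\eta_k\lambda)$ of \cite{LLZ,DS}, with step sizes
$\eta_k>0$. Let every $z_k$ equal $2\lambda$ on $\lfloor1/(4\lambda^2)\rfloor$
new features. That update activates all of them, so its voted model grows
linearly in $M$.

Finally, we compare vRDA with Theorem~\ref{thm:linear}. Given $C>1$, the choice
$\lambda=(1-C^{-1/2})/B$ in (\ref{eqn:vrda}) gives $M\le CD$ on separable data.
Theorem~\ref{thm:insep} then gives $\kappa=\frac12(1-C^{-1/2})^{-2}$. For this
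$\lambda$, vRDA does no better in the worst case. Indeed, a small $\mu>0$ in the
last construction loses only a factor $1-\mu$ in (\ref{eqn:lower}), and makes
the sequence $(B,M/\mu)$-separable for large $B$. Table~\ref{tab:kappa} shows
some values. The optimal coefficient is asymptotic to $1/(2(C-1))$ as $C\to1$,
and to $1/\ln C$ as $C\to\infty$. The ratio between the two rows is unbounded at
both ends.

\begin{table}[ht]
\centering
\caption{Coefficient of $B^2\ln D$ in the number of features, for $CD$ mistakes}
\label{tab:kappa}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
$C$ & 1.1 & 2 & 8 & 100\\\hline
vRDA & 231 & 5.83 & 1.20 & 0.617\\\hline
Optimal & 5.33 & 0.796 & 0.302 & 0.154\\\hline
\end{tabular}
\end{table}

\section{Online-to-batch conversion}

Suppose that an online learner makes at most $\bar M$ mistakes in expectation
on $m+1$ i.i.d.\ examples. Freund and Schapire \cite{FS} show that the majority
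vote of its $m+1$ predictors, obtained from $m$ training examples, has expected
error at most $2\bar M/(m+1)$. This vote depends only on the features counted by
$F$. Theorem~\ref{thm:linear} therefore has the following consequence.

\begin{corollary}
Let $C>\kappa(e^{1/\kappa}-1)$. There are a constant $K$ and a choice of the
parameters of Algorithm~\ref{alg:main}, other than $B$, with the following
property. Suppose that $y\,u^Tx\ge1$ almost surely, where $\|u\|_1\le B$,
$\|u\|_2^2\le D$ and $D\ge1$. After one pass over $m$ i.i.d.\ examples, the
voted classifier has expected error at most $2(CD+K)/(m+1)$ and depends on at
most $B^2(\kappa\ln D+K)$ features.
\end{corollary}

\section{Conclusion and Discussions}

We have determined how far the size of the voted RDA model can be reduced. If
the mistake bound is to hold on inseparable data, even the leading constant
cannot be improved. If it is needed only on separable data, the best trade-off
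for linear mistake bounds is the curve $C=\kappa(e^{1/\kappa}-1)$, and the
priced admission method approaches every point of it. Weaker mistake bounds
replace the logarithm by an iteration count, which is always unbounded.

Our lower bounds concern deterministic learners on worst-case sequences, and
they count every feature used during the run. They do not exclude smaller
models obtained by randomization, by statistical assumptions, or by pruning
after training. The sequences behind Theorem~\ref{thm:linear} have $D=O(B)$,
whereas $D$ can be as large as $B^2$. For the worst case over all $D$ at a fixed
$B$, our bounds for a linear mistake guarantee thus give $\Theta(B^2\ln B)$
features and determine the constant only within a factor of two. We also leave
open whether the points on the curve itself are achievable.

\begin{thebibliography}{WZHJ14}

\bibitem[Bla56]{Bla}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
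\emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[DS09]{DS}
J.~Duchi and Y.~Singer. Efficient online and batch learning using forward
backward splitting. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[EK16]{EK}
T.~van Erven and W.~M. Koolen. MetaGrad: multiple learning rates in online
learning. In \emph{NIPS}, 2016.

\bibitem[FKK16]{FKK}
D.~Foster, S.~Kale, and H.~Karloff. Online sparse linear regression.
In \emph{COLT}, 2016. arXiv:1603.02250.

\bibitem[FS99]{FS}
Y.~Freund and R.~E. Schapire. Large margin classification using the perceptron
algorithm. \emph{Machine Learning}, 37, 1999.

\bibitem[GE11]{GE}
Y.~Goldberg and M.~Elhadad. Learning sparser perceptron models.
Technical report, Ben-Gurion University, 2011.

\bibitem[LLZ09]{LLZ}
J.~Langford, L.~Li, and T.~Zhang. Sparse online learning via truncated gradient.
\emph{Journal of Machine Learning Research}, 10, 2009.

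\bibitem[LW12]{LW}
S.~Lee and S.~J. Wright. Manifold identification in dual averaging for
regularized stochastic online learning.
\emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[M$^+$13]{McM}
H.~B. McMahan et al. Ad click prediction: a view from the trenches.
In \emph{KDD}, 2013.

\bibitem[Nov62]{Nov}
A.~B.~J. Novikoff. On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[SS07]{SS}
S.~Shalev-Shwartz and Y.~Singer. A primal-dual perspective of online learning
algorithms. \emph{Machine Learning}, 69, 2007.

\bibitem[SSZ10]{SSZ}
S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in
optimization problems with sparsity constraints.
\emph{SIAM Journal on Optimization}, 20, 2010.

\bibitem[SWL14]{SWL}
J.~Steinhardt, S.~Wager, and P.~Liang. The statistics of streaming sparse
regression. arXiv:1412.4182, 2014.

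\bibitem[WZHJ14]{WZHJ}
J.~Wang, P.~Zhao, S.~C.~H. Hoi, and R.~Jin. Online feature selection and its
applications. \emph{IEEE Transactions on Knowledge and Data Engineering}, 26,
2014.

\bibitem[XGXR13]{XGXR}
T.~Xu, J.~Gao, L.~Xiao, and A.~Regan. Online classification using a voted RDA
method. arXiv:1310.5007, 2013.

\bibitem[Xia10]{Xiao}
L.~Xiao. Dual averaging methods for regularized stochastic learning and online
optimization. \emph{Journal of Machine Learning Research}, 11, 2010.

\end{thebibliography}
\end{document}
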